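# Multiplier Algorithms for Nondifferentiable Problems without a Sign Condition on the Kinks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider problems whose cost and equality constraints depend nonlinearly on maxima of smooth functions, all data being $C^2$. The multiplier approximation method is known to converge with ratio $O(1/c)$ at a regular, strictly complementary, second-order sufficient solution, provided that every tied maximum has a positive weight in the Lagrangian. We extend this estimate to weights of any sign. We assume first-order stationarity, second-order sufficiency at every multiplier, and a qualification which is automatic when the constraints contain no tied maxima. Maxima of negative weight are smoothed with parameter $\tau c$ in place of $c$. If no weight vanishes, the estimate holds for $\tau\ell^2<1$ and fails for $\tau\ell^2>1$, where $\ell$ is a finite constant determined by first derivatives. Vanishing weights can defeat the method, but they are removed by splitting each maximum in two. At a regular point, the split method needs only quadratic growth.

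**Key Words.** Nondifferentiable optimization, multiplier methods, nonconvex kinks, rate of convergence, duality.

## 1. Introduction

This paper is concerned with the rate at which a multiplier approximation method solves the problem

$$\text{(NP)}\quad \text{minimize } g[x,\gamma[f_1(x)],\ldots,\gamma[f_k(x)]],\quad\text{subject to } h[x,\gamma[f_1(x)],\ldots,\gamma[f_k(x)]]=0,$$

where $\gamma[t]=\max\{t_1,\ldots,t_m\}$. Each term $\gamma[f_i(x)]$ is called a *kink*. The method, due to Bertsekas (Refs. 2–3), replaces each kink by a differentiable function depending on a multiplier and a penalty parameter $c$. It then alternates minimization with multiplier updates.

Papavassilopoulos (Ref. 1, Theorem 4.2) showed that one iteration, started from any multiplier estimate in a bounded set, reduces the error by a factor $O(1/c)$. He proved this for an unconstrained version and stated it for (NP). His hypotheses are regularity, strict complementarity, second-order sufficiency, Lipschitz second derivatives, and a sign condition. The last of these concerns the kinks in which two or more functions tie at the solution. The derivative of the Lagrangian with respect to such a kink, which we call its *weight*, must be positive.

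For the ordinary method of multipliers, regularity and strict complementarity have since been removed by Fernández and Solodov (Ref. 4). Hang and Sarabi (Refs. 5–6) and Rockafellar (Ref. 7) treat composite problems. In these works the nonsmooth outer function is convex, so the sign condition is built in. De Marchi and Mehlitz (Ref. 8) allow nonconvex outer functions under qualification conditions, but their subproblems are generally nondifferentiable. The same is true of the subproblems in the model-based methods of Refs. 9–10. One can also select a smooth branch of (NP) through the solution and apply Ref. 4 to it, at the price of no longer approximating the whole problem. We know of no rate result for the method of Refs. 1–3 when a tied kink has zero or negative weight.

Such weights occur naturally. All weights vanish in nonsmooth least squares with zero residual, and negative weights arise in differences of maxima. In both the zero and the negative case, the original method can fail for every large fixed $c$ (Examples 4.1 and 5.1).

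Our results assume the qualification (A1), the first-order condition (A2), and the second-order condition (S) at every multiplier, all stated in Section 2. Condition (A1) holds for every unconstrained problem and at every regular point.

(i) Suppose that no tied kink has zero weight, and give the kinks of negative weight the parameter $\tau c$. There is a finite constant $\ell$ such that the $O(1/c)$ estimates hold whenever $\tau\ell^2<1$ (Theorem 4.1). A local version needs (S) at only one multiplier. Regularity, strict complementarity, and Lipschitz second derivatives are not required.

(ii) The threshold is sharp: if $\tau\ell^2>1$, the estimates fail at some multiplier (Theorem 3.2).

(iii) For arbitrary weights, splitting each kink in two gives an equivalent problem to which (i) applies. At a regular point, quadratic growth suffices for this, and one may take $\tau=1/2$ (Theorem 5.1).

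For positive weights, (i) parallels Refs. 4–5. The main contribution is the treatment of the other signs. Several ingredients are borrowed. Unequal smoothing parameters appear in the Lasry–Lions regularization (Ref. 11). Adding and subtracting a convex term, taking proximal steps on the dual variable of the concave part, and requiring stationarity for every linearization of that part are familiar in difference-of-convex programming (Refs. 12–13). We also use polyhedral error bounds (Refs. 14–15), and Lemma 2.2(b) follows the pattern of Ref. 16.

Section 2 gives the optimality conditions and defines $\ell$. Section 3 studies when the approximation is exact at the multipliers. Section 4 contains the algorithm and its rate, and Section 5 treats vanishing weights.

**Notation.** Vectors are columns, and a prime denotes transposition. The columns of $\nabla h$ are the gradients of the components of $h$, and $\nabla_i=\partial/\partial z_i$. We write $\bar S(x,\epsilon)$ for a closed Euclidean ball, $\Delta$ for the unit simplex of $R^m$, and $\mathbf 1=(1,\ldots,1)'$. The letter $C$ denotes a constant which may change from line to line.

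## 2. Problem Statement, Optimality Conditions

**2.1. Problem Statement.** The functions $f_i:R^n\to R^m$, $g:R^{n+k}\to R$, and $h:R^{n+k}\to R^q$ are in $C^2$; the case $q=0$ is allowed. Put

$$v=(x,z),\qquad G_i(v)=f_i(x)-z_i\mathbf 1 .$$

Then (NP) amounts to minimizing $g(v)$ subject to $h(v)=0$ and $\max_jG_{ij}(v)=0$ for all $i$.

Fix a feasible point $x^*$, and let $z_i^*=\gamma[f_i(x^*)]$, $v^*=(x^*,z^*)$, and $g^*=g(v^*)$. Derivatives written without an argument are taken at $v^*$. Let

$$I_i=\{j\mid G_{ij}(v^*)=0\},\qquad T=\{i\mid I_i\text{ has at least two elements}\}.$$

The kinks in $T$ are called *tied*. Let $\Delta_i$ be the face of $\Delta$ supported on $I_i$; it is a single point if $i\notin T$. Put $\Theta=\Delta_1\times\cdots\times\Delta_k\times R^q$. For $\theta=(y,\lambda)\in\Theta$, define

$$a_i(\lambda)=\nabla_ig+\lambda'\nabla_ih,\qquad L(v,\theta)=g(v)+\lambda'h(v)+\sum_ia_i(\lambda)\,y_i'G_i(v).\tag{1}$$

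Derivatives of $L$ are taken with respect to $v$. Note that $L(v^*,\theta)=g^*$.

We call $\theta\in\Theta$ a *multiplier* if $\nabla L(v^*,\theta)=0$; this is condition (109)–(110) of Ref. 1. The set of multipliers is $\Lambda$, and $\delta(\theta)$ is the distance from $\theta\in R^{km+q}$ to $\Lambda$. As in Ref. 1, the point $x^*$ is *regular* if the columns of $\nabla h$ and the vectors $\nabla G_{ij}$, $j\in I_i$, $i=1,\ldots,k$, are linearly independent.

**2.2. First-Order Conditions.** The cone of linearized feasible directions is

$$D=\{e=(e_x,e_z)\mid \nabla h'e=0,\ \max_{j\in I_i}\nabla G_{ij}'e=0\text{ for all }i\}.\tag{2}$$

We use the following assumptions.

**(A1)** For each $i\in T$, there is a vector $b^i$ such that $\nabla h'b^i=0$, $\nabla G_{ij}'b^i=-1$ for $j\in I_i$, and $\nabla G_{rj}'b^i=0$ for $r\ne i$, $j\in I_r$.

**(A2)** $\nabla g'e\ge0$ for all $e\in D$.

Regularity implies (A1). Condition (A1) also holds if $\nabla_ih=0$ for all $i\in T$, with $b^i$ the unit vector of the coordinate $z_i$. In particular, it holds if $q=0$. In that case $\nabla g'e$, $e\in D$, is a directional derivative of the cost, so (A2) holds at every local minimum.

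For $i\in T$, define the *weight* $a_i=\nabla g'b^i$. Let $T^+$ and $T^-$ be the sets of tied kinks of positive and negative weight.

We shall use Hoffman's bound (Ref. 14). It states that the distance from a point to the solution set of a consistent finite system of linear equations and inequalities is at most a constant times the violation at that point. The constant depends only on the coefficient matrix.

**Theorem 2.1.** Assume (A1) and (A2). Then $\Lambda$ is a nonempty polyhedron, on which $a_i(\lambda)=a_i$ for all $i\in T$. For every choice of $\eta_i\in\Delta_i$, $i\in T^-$, some multiplier has $y_i=\eta_i$ for all $i\in T^-$. Moreover,

$$\delta(\theta)\le C\|\nabla L(v^*,\theta)\|,\qquad\theta\in\Theta.\tag{3}$$

**Proof.** The map

$$R(\theta)=\nabla g+\nabla h\,\lambda+\sum_{i\in T}a_i\nabla G_iy_i+\sum_{i\notin T}a_i(\lambda)\nabla G_iy_i\tag{4}$$

is affine on $\Theta$, because $y_i$ is fixed for $i\notin T$. For $i\in T$, we have $\nabla L(v^*,\theta)'b^i=a_i-a_i(\lambda)$. Hence $\|R(\theta)\|\le C\|\nabla L(v^*,\theta)\|$. Conversely, the $z_i$-component of $R(\theta)$ is $a_i(\lambda)-a_i$ for $i\in T$, so $R(\theta)=0$ implies $\nabla L(v^*,\theta)=0$. Thus

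$$\Lambda=\{\theta\in\Theta\mid R(\theta)=0\},$$

and $a_i(\lambda)=a_i$ on $\Lambda$ for $i\in T$.

Let $W$ be the subspace defined by $\nabla h'e=0$ and $\nabla G_{ij}'e=0$ for $i\notin T$, $j\in I_i$. For $e\in W$, put $t_i=\max_{j\in I_i}\nabla G_{ij}'e$. Then $e+\sum_{i\in T}t_ib^i\in D$, so (A2) gives $\nabla g'e+\sum_{i\in T}a_it_i\ge0$. Consider the compact convex set

$$Q=\Big\{\nabla g+\sum_{i\in T}a_i\nabla G_iy_i\ \Big|\ y_i\in\Delta_i,\ y_i=\eta_i\text{ for }i\in T^-\Big\}.$$

Since $a_i\eta_i'\nabla G_i'e\ge a_it_i$ for $i\in T^-$, the support function of $Q$ is nonnegative on $W$. By separation, $Q$ meets $W^\perp$. Therefore, the expression (4) vanishes for some admissible $y$, some $\lambda$, and some coefficients in place of $a_i(\lambda)$, $i\notin T$. Its $z_i$-components show that these coefficients equal $a_i(\lambda)$. This gives the required multiplier, and Hoffman's bound gives (3). □

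Introduce the seminorms

$$|\theta|_+^2=\sum_{i\in T^+}a_i\|y_i\|^2+\|\lambda\|^2,\qquad|\theta|_-^2=\sum_{i\in T^-}|a_i|\,\|y_i\|^2.\tag{5}$$

**Definition 2.1.** The *modulus* $\ell$ is the least nonnegative number with the following property. For every $\theta\in\Lambda$ and all $\eta_i\in\Delta_i$, $i\in T^-$, there is a $\hat\theta\in\Lambda$ such that

$$\hat y_i=\eta_i\quad(i\in T^-),\qquad|\hat\theta-\theta|_+\le\ell\,|\hat\theta-\theta|_-.\tag{6}$$

The modulus is finite. Indeed, the linear system $\hat\theta\in\Lambda$, $\hat y_i=\eta_i$ $(i\in T^-)$ is consistent, and $\theta$ violates only its last equations, so Hoffman's bound applies; compare Ref. 15. If $T^-$ is empty, then $\ell=0$.

**2.3. Second-Order Conditions.** For $\theta\in\Theta$, define the following subset of $D$:

$$K(\theta)=\{e\mid\nabla h'e=0;\ \nabla G_{ij}'e\le0\text{ for }j\in I_i,\text{ with equality if }y_{ij}>0\}.\tag{7}$$

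The second-order condition at a multiplier $\theta$ is

**(S)** $e'\nabla^2L(v^*,\theta)e>0$ for all nonzero $e\in K(\theta)$.

If (S) holds at $\theta^*$, it holds at all nearby multipliers, since $K(\theta)\subset K(\theta^*)$ for $\theta$ near $\theta^*$. We say that *quadratic growth* holds if, for some $\kappa>0$, the cost is at least $g^*+\kappa\|x-x^*\|^2$ at all feasible $x$ near $x^*$.

**Lemma 2.1.** At a regular point, quadratic growth implies (A1), (A2), and (S) at every multiplier. Also, $T^-$ is empty.

**Proof.** Let $e\in D$ be nonzero; then $e_x\ne0$. By regularity and the implicit function theorem, there is a curve $v(t)=v^*+te+O(t^2)$ with

$$h(v(t))=0,\qquad G_{ij}(v(t))=t\nabla G_{ij}'e\quad(j\in I_i).$$

It is feasible for small $t\ge0$, which gives (A2). If $\theta\in\Lambda$ and $e\in K(\theta)$, then

$$g(v(t))=L(v(t),\theta)=g^*+(t^2/2)\,e'\nabla^2L(v^*,\theta)e+o(t^2),$$

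which gives (S). Finally, regularity determines the products $a_iy_i$ uniquely. By Theorem 2.1, this excludes negative weights. □

For $\sigma=(\sigma_1,\ldots,\sigma_k)\in R^{km}$, put

$$\rho(v,\sigma)=\|h(v)\|+\sum_i\|G_i(v)-\sigma_i\|.$$

**Lemma 2.2.** Let $\beta>0$, and let (S) hold at every point of a compact set $\Gamma\subset\Lambda$. There are positive $\epsilon_0,\kappa,C$ such that the following hold whenever $\|v-v^*\|\le\epsilon_0$ and $\sigma\le0$.

(a) For every $\theta\in\Gamma$,

$$L(v,\theta)-\beta\sum_iy_i'\sigma_i+C\rho(v,\sigma)^2\ge g^*+\kappa\|v-v^*\|^2.\tag{8}$$

(b) Let $\theta\in\Theta$ lie within $\epsilon_0$ of $\Gamma$, and let $y_i'\sigma_i=0$ for all $i$. If there are scalars $\alpha_i$ with

$$\nabla g(v)+\nabla h(v)\lambda+\sum_i\alpha_i\nabla G_i(v)y_i=0,\tag{9}$$

then $\|v-v^*\|\le C\rho(v,\sigma)$.

**Proof.** Suppose that one of the assertions fails for $\epsilon_0=\kappa=1/\nu$ and $C=\nu$, at points $(v^\nu,\sigma^\nu,\theta^\nu)$, $\nu=1,2,\ldots$. Put $t_\nu=\|v^\nu-v^*\|$. In both cases,

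$$t_\nu>0,\qquad\rho(v^\nu,\sigma^\nu)=o(t_\nu),\qquad(y_i^\nu)'\sigma_i^\nu=o(t_\nu).$$

For (b), this is immediate. For (a), it follows because $L(v^\nu,\theta^\nu)-g^*=O(t_\nu^2)$ and the other terms on the left of (8) are nonnegative.

Pass to a subsequence along which $\theta^\nu\to\theta\in\Gamma$, $(v^\nu-v^*)/t_\nu\to e$, and the supports of the $y_i^\nu$ are constant. Then $\nabla h'e=0$, and $\sigma_{ij}^\nu/t_\nu\to\nabla G_{ij}'e$ for $j\in I_i$. Hence $e$ is a unit vector in $K(\theta)$. Since $\theta$ is a multiplier, $\nabla g'e=0$.

In case (a), we have $L(v^\nu,\theta^\nu)-g^*<t_\nu^2/\nu$. Taylor's formula gives $e'\nabla^2L(v^*,\theta)e\le0$, contradicting (S).

In case (b), the $z$-components of (9) give $\alpha_i^\nu\to a_i(\lambda)$. On the support of $y_i^\nu$ we have $\sigma_{ij}^\nu=0$, and so $\nabla G_{ij}'e=0$ there. The function

$$L^\nu=g+(\lambda^\nu)'h+\sum_i\alpha_i^\nu(y_i^\nu)'G_i$$

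therefore satisfies $\nabla L^\nu(v^*)'e=0=\nabla L^\nu(v^\nu)'e$. Subtracting, dividing by $t_\nu$, and passing to the limit gives $e'\nabla^2L(v^*,\theta)e=0$, again contradicting (S). □

## 3. Duality

In this section and the next, we assume (A1), (A2), and

**(A3)** $a_i\ne0$ for all $i\in T$.

The approximation of Refs. 1–3 is

$$p_c(t,y)=\min_u\{\gamma[t-u]+y'u+(c/2)\|u\|^2\}=\max_{w\in\Delta}\{w't-\|w-y\|^2/(2c)\}.\tag{10}$$

The maximizer $\tilde y$ is the projection of $y+ct$ onto $\Delta$, and $\nabla_tp_c=\tilde y$. Put

$$u=(\tilde y-y)/c,\qquad\sigma=t-u-\gamma[t-u]\mathbf 1.$$

The vector $t-u$ is normal to $\Delta$ at $\tilde y$, and $p_c=\tilde y't-(c/2)\|u\|^2$. Hence

$$\sigma\le0,\qquad\tilde y'\sigma=0,\qquad t-p_c\mathbf 1-\sigma=u-\tfrac12[(\tilde y+y)'u]\mathbf 1.\tag{11}$$

For $w\in\Delta$, we have $(\tilde y-w)'t=-w'\sigma+(\tilde y-w)'u$. Therefore,

$$p_c(t,y)-w't=-w'\sigma+\frac{\|\tilde y-w\|^2-\|y-w\|^2}{2c}.\tag{12}$$

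Also, by (10),

$$0\le\gamma[t]-p_c(t,y)\le\|w-y\|^2/(2c),\qquad\text{if }w\in\Delta,\ w't=\gamma[t].\tag{13}$$

Fix $\tau>0$, and give the kinks the parameters

$$c_i=c\ \ (i\in T^+),\qquad c_i=\tau c\ \ (i\in T^-),\qquad c_i\in\{c,\tau c\}\ \ (i\notin T).\tag{14}$$

For $x\in R^n$ and $\theta=(y,\lambda)\in R^{km+q}$, let $v=(x,z)$ with $z_i=p_{c_i}(f_i(x),y_i)$. Define

$$F(x,\theta,c)=g(v)+\lambda'h(v)+(c/2)\|h(v)\|^2,\tag{15}$$

$$\tilde\theta=(\tilde y,\tilde\lambda),\qquad\tilde y_i=\nabla_tp_{c_i}(f_i(x),y_i),\qquad\tilde\lambda=\lambda+ch(v).\tag{16}$$

Let $\sigma_i$ be the vector $\sigma$ belonging to the $i$th kink. For $\tau=1$, (15) and (16) are the function and the first-order update of Ref. 1. Constants below may depend on $\tau$ and on the bounded set $B$, but not on $x$, $\theta$, or $c$.

The key step is to compare $\theta$ with a multiplier which agrees with the *updated* vector $\tilde y$ on the kinks of negative weight.

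**Lemma 3.1.** Let $\tau\ell^2<1$, and let $B$ be bounded. There are $\beta,C>0$ such that, for all $x$ sufficiently near $x^*$, all $\theta\in B$, and all sufficiently large $c$, we have $\tilde\theta\in\Theta$ and

$$\|v-v^*\|\le C(\|x-x^*\|+1/c),\qquad\rho(v,\sigma)\le C\|\tilde\theta-\theta\|/c,\tag{17}$$

$$F(x^*,\theta,c)\le g^*+C\delta(\theta)^2/c.\tag{18}$$

Furthermore, there is a multiplier $\hat\theta$, lying in a fixed bounded set, such that

$$\|\hat\theta-\theta\|\le C(\delta(\theta)+\|\tilde\theta-\theta\|),\tag{19}$$

$$F(x,\theta,c)\ge L(v,\hat\theta)-\beta\sum_i\hat y_i'\sigma_i+\frac{\beta\|\tilde\theta-\theta\|^2-C\delta(\theta)^2}{c}.\tag{20}$$

**Proof.** The vectors $u_i=(\tilde y_i-y_i)/c_i$ are $O(1/c)$. Thus $\sigma_{ij}<0$ for $j\notin I_i$ when $x$ is near $x^*$ and $c$ is large. By (11), $\tilde y_i\in\Delta_i$. The bounds (17) follow from (11), (13), and (16).

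Let $\bar\theta$ be the multiplier nearest to $\theta$, and write $\delta=\delta(\theta)$. At $x=x^*$, inequality (13) with $w=\bar y_i$ gives $\|v-v^*\|\le C\delta^2/c$. Since $h(v^*)=0$ and $\delta$ is bounded on $B$, we obtain (18).

Apply Definition 2.1 to $\bar\theta$ with $\eta_i=\tilde y_i$, and call the result $\hat\theta$. With $A=|\tilde\theta-\theta|_-$, we have

$$|\theta-\hat\theta|_+\le\ell A+C\delta,\qquad\|\hat\theta-\theta\|\le C(A+\delta).$$

The second inequality uses (A3). It proves (19), and it shows that $\hat\theta$ is bounded, because $A$ is bounded.

By (1) and (15),

$$F=L(v,\hat\theta)+\sum_ia_i(\hat\lambda)\,[z_i-\hat y_i'f_i(x)]+\frac{\|\tilde\lambda-\hat\lambda\|^2-\|\lambda-\hat\lambda\|^2}{2c}.$$

Apply (12) with $w=\hat y_i$. For $i\notin T^+$, we have $\hat y_i=\tilde y_i$. Hence $\hat y_i'\sigma_i=0$, and the $i$th summand is

$$-a_i(\hat\lambda)\|\tilde y_i-y_i\|^2/(2c_i).$$

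These summands add up to $A^2/(2\tau c)$ over $T^-$. For $i\notin T$, they are at least $-C\delta^2/c$, because $\tilde y_i=\bar y_i$. Consequently,

$$F\ge L(v,\hat\theta)-\sum_{i\in T^+}a_i\hat y_i'\sigma_i+\frac{|\tilde\theta-\hat\theta|_+^2+A^2/\tau-(\ell A+C\delta)^2-C\delta^2}{2c}.$$

Put $\beta_0=(1/\tau-\ell^2)/2>0$. The numerator is at least $|\tilde\theta-\hat\theta|_+^2+\beta_0A^2-C\delta^2$. Since

$$\|\tilde\theta-\theta\|\le C(|\tilde\theta-\hat\theta|_++A+\delta),$$

inequality (20) follows for small $\beta$. □

**Theorem 3.1.** Let $\tau\ell^2<1$, let (S) hold at every multiplier, and let $B$ be bounded. There are positive $\epsilon,c^*,\kappa,C$ such that, for $x\in\bar S(x^*,\epsilon)$, $\theta\in B$, and $c\ge c^*$,

$$F(x,\theta,c)\ge g^*+\kappa\|x-x^*\|^2+\frac{\kappa\|\tilde\theta-\theta\|^2-C\delta(\theta)^2}{c}.\tag{21}$$

**Proof.** Apply Lemma 2.2(a) to the first two terms on the right of (20), with a compact set $\Gamma$ containing the multipliers $\hat\theta$. By (17), the term $C\rho^2$ is at most $\beta\|\tilde\theta-\theta\|^2/(2c)$ for large $c$. □

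Let $q_c(\theta)$ be the dual functional, that is, the minimum of $F(\cdot,\theta,c)$ over $\bar S(x^*,\epsilon)$. By (18) and (21), $|q_c(\theta)-g^*|\le C\delta(\theta)^2/c$. At a multiplier in $B$, the minimum equals $g^*$ and is attained only at $x^*$. The next theorem shows that the hypotheses on $\tau$ and on the second derivatives are sharp.

**Theorem 3.2.** (a) If $\tau\ell^2>1$, there are $\theta\in\Lambda$, $d\in R^n$, and $\beta>0$ such that, for all large $c$,

$$F(x^*+d/c,\theta,c)\le F(x^*,\theta,c)-\beta/c.$$

(b) If $\theta\in\Lambda$ and $F(\cdot,\theta,c)$ grows quadratically at $x^*$ for some $c>0$, then (S) holds at $\theta$.

**Proof.** For $\theta\in\Lambda$, (13) gives $F(x^*,\theta,c)=g^*$.

(a) Since $\ell>\tau^{-1/2}$, there are $\theta\in\Lambda$ and $\eta_i\in\Delta_i$, $i\in T^-$, with the following property. If

$$\Theta_\eta=\{\omega=(w,\mu)\in\Theta\mid w_i=\eta_i,\ i\in T^-\},\qquad A^2=\sum_{i\in T^-}|a_i|\,\|\eta_i-y_i\|^2,$$

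then

$$E^2=\min\{|\omega-\theta|_+^2\mid\omega\in\Theta_\eta,\ R(\omega)=0\}>A^2/\tau.$$

This convex quadratic program has a Lagrange multiplier. Thus, for some $e\in R^{n+k}$,

$$\max_{\omega\in\Theta_\eta}\{e'R(\omega)-\tfrac12|\omega-\theta|_+^2\}=-E^2/2.$$

Define

$$m_i(e)=\max_{w\in\Delta_i}\{w'\nabla G_i'e-(c/2c_i)\|w-y_i\|^2\},$$

which does not depend on $c$. The function $e'R$ on $\Theta$ is unchanged if we add to $e$ a multiple of $b^i$, $i\in T$, or alter the $z_i$-component of $e$, $i\notin T$. Each of these operations shifts $m_i(e)$ by an arbitrary amount and leaves the other $m_r(e)$ fixed. We may therefore assume that $m_i(e)=0$ for all $i$.

Take $x=x^*+e_x/c$. For large $c$, the maximum in (10) is attained in $\Delta_i$, so

$$c(z_i-z_i^*)=e_{z_i}+m_i(e)+O(1/c).$$

Hence $v=v^*+e/c+O(1/c^2)$, and

$$\lim_{c\to\infty}c\,(F-g^*)=\nabla g'e+\max_\mu\{\mu'\nabla h'e-\tfrac12\|\mu-\lambda\|^2\}+\sum_{i\in T}a_im_i(e),$$

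where the last sum is zero. Choosing $w=\eta_i$ in $m_i(e)$ for $i\in T^-$ can only increase the right-hand side. Also, $y_i'\nabla G_i'e=m_i(e)=0$ for $i\notin T$. By (4), the limit is at most $(A^2/\tau-E^2)/2<0$.

(b) Let $e\in K(\theta)$ be nonzero, so that $e_x\ne0$. Take $x=x^*+te_x$ with small $t>0$. The vector $\xi_i=f_i(x^*)+t\nabla f_i'e_x$ satisfies $\gamma[\xi_i]=y_i'\xi_i=z_i^*+te_{z_i}$. Thus $p_{c_i}(\cdot,y_i)$ has value $y_i'\xi_i$ and gradient $y_i$ at $\xi_i$. Its gradient is Lipschitz, so $z_i=y_i'f_i(x)+O(t^4)$. It follows that $v=v^*+te+O(t^2)$ and $h(v)=O(t^2)$. Therefore,

$$F=L(v,\theta)+O(t^4)=g^*+(t^2/2)\,e'\nabla^2L(v^*,\theta)e+o(t^2),$$

and quadratic growth gives (S). □

## 4. Algorithm, Convergence Results

**4.1. Algorithm.** We use Algorithm (AS) of Ref. 1 with the parameters (14).

*Step 0.* Choose $\theta^0$, $\tau>0$, and $c^0>0$. Set $s=0$.

*Step 1.* Find a point $x^s$ minimizing $F(\cdot,\theta^s,c^s)$ over a neighborhood $X_{c^s}$ of $x^*$.

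*Step 2.* Let $\theta^{s+1}$ be the vector (16) computed at $(x^s,\theta^s,c^s)$. Choose $c^{s+1}$, increase $s$ by one, and return to Step 1.

The neighborhoods, given below, specify which local minimum is meant. Rule (14) requires the signs of the weights. If $h$ does not depend on $z$, these are the signs of $\nabla_ig$ at any point near $v^*$. At regular points, Theorem 5.1(b) gives a version which requires no signs.

**4.2. Convergence Results.** The following is our main result.

**Theorem 4.1.** Assume (A1)–(A3) and $\tau\ell^2<1$. Consider either of the following cases:

(i) (S) holds at every multiplier, $B$ is any bounded set, and $X_c=\bar S(x^*,\epsilon)$;

(ii) (S) holds at one multiplier $\theta^*$, $B=\bar S(\theta^*,\epsilon^2)$, and $X_c=\bar S(x^*,\epsilon/\sqrt c)$.

There is a constant $N$ and, for every sufficiently small $\epsilon>0$, a number $c^*$ with the following property. For $c\ge c^*$ and $\theta\in B$, every minimizer $x$ of $F(\cdot,\theta,c)$ over $X_c$ is an interior point and satisfies

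$$\|x-x^*\|\le N\delta(\theta)/c,\tag{22}$$

$$\delta(\tilde\theta)\le N\delta(\theta)/c,\tag{23}$$

$$\|\tilde\theta-\theta\|\le N\delta(\theta).\tag{24}$$

**Proof.** Consider case (i). A minimizer exists by compactness, and it satisfies $F(x,\theta,c)\le F(x^*,\theta,c)$. By (18) and (21),

$$\|x-x^*\|\le C\delta(\theta)/\sqrt c,\qquad\|\tilde\theta-\theta\|\le C\delta(\theta).\tag{25}$$

This proves (24). It also shows that $\tilde\theta$ is bounded and that $x$ is interior for large $c$.

By the chain rule, $\nabla_xF=0$ is equation (9) with $\tilde\theta$ in place of $\theta$ and

$$\alpha_i=\nabla_ig(v)+\tilde\lambda'\nabla_ih(v).$$

The first derivatives of the data are locally Lipschitz, so $\|\nabla L(v^*,\tilde\theta)\|\le C\|v-v^*\|$. By (3),

$$\delta(\tilde\theta)\le C\|v-v^*\|.\tag{26}$$

By (17) and (25), the right-hand side tends to zero uniformly as $c\to\infty$. In view of (11), Lemma 2.2(b) applies to $(v,\sigma,\tilde\theta)$, with $\Gamma$ the intersection of $\Lambda$ and a large closed ball. Together with (17) and (25), it gives

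$$\|v-v^*\|\le C\rho(v,\sigma)\le C\delta(\theta)/c.$$

This and (26) prove (22) and (23).

In case (ii), choose $r>0$ so that (S) holds on $\Gamma=\Lambda\cap\bar S(\theta^*,r)$. Take the constants of Lemma 3.1 for the set $\bar S(\theta^*,1)$. Since $\hat\theta$ is a bounded multiplier, $L(v,\hat\theta)\ge g^*-C\|v-v^*\|^2$. At a minimizer, (17), (18), and (20) therefore give

$$\|\tilde\theta-\theta\|^2\le C\big(\delta(\theta)^2+c\|v-v^*\|^2\big)\le C(\epsilon^2+1/c).$$

For small $\epsilon$ and large $c$, this and (19) show that both $\hat\theta$ and the multiplier nearest to $\tilde\theta$ belong to $\Gamma$. The proof of Theorem 3.1 now gives (21) at $x$, and hence (25). Thus

$$\|x-x^*\|\le C\epsilon^2/\sqrt c<\epsilon/\sqrt c,$$

so $x$ is interior. The rest of the proof is as in case (i), with this $\Gamma$. □

Under the hypotheses of Ref. 1, the multiplier is unique and $T^-$ is empty. We may then take $\tau=1$, and (22)–(23) become the estimates (81)–(82) of that paper. Its scalar approximation of $\max\{0,t\}$ is $p_{2c}((t,0)',(y,1-y)')$ in our notation. Under our weaker hypotheses, we do not assert that the minimizer is unique.

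If $\tau\ell^2>1$, Theorem 3.2(a) shows that (22) fails for some $\theta$ with $\delta(\theta)=0$. In case (i), the original choice $\tau=1$ is thus valid when $\ell<1$ and invalid when $\ell>1$.

**Corollary 4.1.** Let the hypotheses of Theorem 4.1 hold, with $\epsilon$ sufficiently small. In case (i), let $\theta^0\in B$; in case (ii), let $\theta^0$ be sufficiently near $\theta^*$. If all $c^s$ exceed a sufficiently large constant, then $x^s\to x^*$ and $\theta^s\to\theta^\infty\in\Lambda$. Moreover,

$$\|x^s-x^*\|+\|\theta^{s+1}-\theta^\infty\|\le(C/c^s)\,\|\theta^s-\theta^\infty\|.\tag{27}$$

**Proof.** Suppose that $c^s\ge2N$. As long as Theorem 4.1 applies, $\delta(\theta^s)$ is at least halved at each step. By (24), the total displacement from index $s$ onward is then at most $2N\delta(\theta^s)$.

In case (ii), the iterates therefore stay in $B$ if $(1+2N)\|\theta^0-\theta^*\|\le\epsilon^2$.

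In case (i), $\theta^1$ lies in a bounded set $B_1$ independent of $c^0$, and $\delta(\theta^1)\le C/c^0$. Enlarge $B$ to contain all points within distance 1 of $B_1$, and take the corresponding constants. For large $c^0$ we have $2N\delta(\theta^1)\le1$, so the iterates stay in this set.

In both cases, $\theta^s$ converges to some $\theta^\infty\in\Lambda$, and

$$\|\theta^{s+1}-\theta^\infty\|\le2N\delta(\theta^{s+1})\le2N^2\delta(\theta^s)/c^s.$$

Now use (22) and $\delta(\theta^s)\le\|\theta^s-\theta^\infty\|$. □

Beyond the threshold, convergence itself can be lost.

**Example 4.1.** Let $n=1$, $q=0$, and

$$f_1=(x,-x)',\qquad f_2=(4x,-4x)',\qquad g=z_1-z_2/8.$$

The cost is $|x|/2$, and $x^*=0$. Write $y_i=\frac12(1+\pi_i,1-\pi_i)'$, with $|\pi_i|\le1$. The multipliers are given by $\pi_1=\pi_2/2$. Each has $K(\theta)=\{0\}$, so (S) holds. From (5)–(6), $\ell^2=2$.

Let $\operatorname{sat}$ denote projection onto $[-1,1]$. For $\tau=1$,

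$$\nabla_xF=\operatorname{sat}(\pi_1+2cx)-\tfrac12\operatorname{sat}(\pi_2+8cx).$$

For $\pi=(1/2,1)$, this derivative is negative when $x<-1/(2c)$. It is positive when $x>-1/(2c)$, $x\ne0$. The only local minimizer is thus $-1/(2c)$, and the update gives $\pi=(-1/2,-1)$. By symmetry, the original algorithm cycles between $\pm1/(2c)$ for every fixed $c$. With any $\tau<1/2$, Corollary 4.1 applies.

## 5. Results and Algorithm for Vanishing Weights

When (A3) fails, changing the penalty parameters is not enough.

**Example 5.1.** Let $n=k=1$, $q=0$, $f_1=(x,-x)'$, and $g=2z^2-x^2$. The cost is $x^2$. The solution $x^*=0$ is regular, and its kink has weight zero.

Parametrize $y\in\Delta$ by $\pi$ as above, and suppose by symmetry that $\pi\ge0$. At $x=-(1+\pi)/(2c)$, we have

$$p_c=\pi x+cx^2=(\pi-1)x/2,\qquad F\le-x^2/2\le-1/(8c^2).$$

On the other hand, $F\ge-x^2$ everywhere. For $c\ge1/\epsilon$, every minimizer over $[-\epsilon,\epsilon]$ therefore satisfies $|x|\ge1/(\sqrt8\,c)$. No rule for choosing $y\in\Delta$ makes these minimizers converge to $x^*$ with bounded $c$.

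The remedy is to write each kink twice. For $M>0$, let (NP-M) be the problem with the $2k$ kinks $z_i=\gamma[f_i(x)]$ and $z_i^\circ=\gamma[f_i(x)]$, the constraint $h(x,z)=0$, and the cost

$$g(x,z)+M\sum_i(z_i^\circ-z_i).$$

As a problem in $x$, it is identical to (NP). However, the two copies of a kink have separate multipliers $y_i,y_i^\circ$ and separate parameters.

**Theorem 5.1.** (a) Let (NP) satisfy (A1), (A2), and (S) at every multiplier, with arbitrary weights. For every sufficiently small $M>0$, Problem (NP-M) satisfies (A1)–(A3) and (S) at every multiplier. Hence Theorem 4.1(i) and Corollary 4.1 apply to it for all sufficiently small $\tau>0$.

(b) Let $x^*$ be a regular point of (NP) at which quadratic growth holds. The same conclusions hold for every $M>0$ exceeding all $a_i$, $i\in T$, and for every $\tau\in(0,1)$. One may give the parameter $\tau c$ to all kinks $z_i$ and the parameter $c$ to all kinks $z_i^\circ$.

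**Proof.** We first verify (A1) and (A2) for (NP-M); in case (b), they hold for (NP) by Lemma 2.1. For a tied kink $z_i^\circ$, use the unit vector of that coordinate. For a tied kink $z_i$, append to $b^i$ the $z^\circ$-components $b^i_{z_r}$ for $r\ne i$ and $b^i_{z_i}-1$ for $r=i$. These vectors satisfy (A1), and the weights are $M$ and $a_i-M$, respectively. The linearized feasible directions are the vectors $(e,e_z)$, $e\in D$, so (A2) is preserved. In both (a) and (b), the choice of $M$ gives (A3).

For a multiplier $(y,y^\circ,\lambda)$ of (NP-M), put $\theta=(y,\lambda)$. The function (1) for (NP-M) is

$$L(v,\theta)+M\sum_i(y_i^\circ-y_i)'G_i(v).\tag{28}$$

Its cone (7) consists of the vectors $(e,e_z)$ with $e\in K(y,\lambda)\cap K(y^\circ,\lambda)$.

(a) Stationarity of (28) gives $\|\nabla L(v^*,\theta)\|\le CM$, and so $\|R(\theta)\|\le CM$. Let $\Phi$ be the smallest face of $\Theta$ containing $\theta$. There are finitely many faces, and their images under $R$ are closed. For small $M$, the face $\Phi$ must therefore meet $\Lambda$. Hoffman's bound gives $\omega\in\Phi\cap\Lambda$ with $\|\omega-\theta\|\le CM$. The cone $K(\theta)$ depends only on $\Phi$, and it is contained in the cone (7) of every point of $\Phi$.

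The polyhedron $\Phi\cap\Lambda$ is the sum of a polytope and a cone. For each unit vector $e\in K(\theta)$, the function $e'\nabla^2L(v^*,\cdot)e$ is affine and positive on this polyhedron, so its infimum is attained on the polytope. Compactness gives

$$e'\nabla^2L(v^*,\omega)e\ge\kappa\|e\|^2,\qquad e\in K(\theta),$$

with $\kappa>0$ independent of $\omega$ and $\Phi$. The weights of the tied kinks are constant on $\Lambda$, and the other $y_i$ are fixed. Hence the Hessian of (28) differs from $\nabla^2L(v^*,\omega)$ by at most $CM$, uniformly. This proves (S) for small $M$.

(b) The function (28) has the form $g+\lambda'h+\sum_i\mu_i'G_i$, where

$$\mu_i=a_i(\lambda)y_i+M(y_i^\circ-y_i)$$

is supported on $I_i$. For $(e,e_z)$ in the cone (7) of (NP-M), we have $\mu_i'\nabla G_i'e=0$. Thus (28) equals $g$ along the curve of Lemma 2.1, and quadratic growth gives (S).

All tied kinks $z_i$ have negative weight, and all their copies have positive weight. By regularity, $(\mu,\lambda)$ is the same for all multipliers of (NP-M). Any two of them therefore satisfy

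$$M(\hat y_i^\circ-y_i^\circ)=(M-a_i)(\hat y_i-y_i),\qquad i\in T.$$

Since $a_i\ge0$ by Lemma 2.1,

$$\sum_{i\in T}M\|\hat y_i^\circ-y_i^\circ\|^2\le\sum_{i\in T}(M-a_i)\|\hat y_i-y_i\|^2.$$

The modulus of (NP-M) is thus at most 1, and every $\tau<1$ is admissible. □

In the setting of part (b), with $\tau=1/2$, Step 1 minimizes

$$g(x,z)+M\sum_i\big[p_c(f_i(x),y_i^\circ)-z_i\big]+\lambda'h(x,z)+(c/2)\|h(x,z)\|^2,\qquad z_i=p_{c/2}(f_i(x),y_i).$$

This is a continuously differentiable function of $x$ alone. Forming it requires an upper bound on the weights, but neither their signs nor the active sets.

## 6. Conclusions

Under (A1), (A2), and (S) at every multiplier, the $O(1/c)$ estimates of Ref. 1 extend to kinks of every sign. Negative weights call for a bound on the ratio of two penalty parameters, and the critical ratio is $\ell^{-2}$. Zero weights are reduced to nonzero ones by splitting. A split problem with tied kinks is never regular, so this reduction depends on Theorem 4.1 being free of regularity.

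We have not settled the boundary case $\tau\ell^2=1$, and we have not studied the Newton update of Ref. 1. Constrained problems which violate (A1) also remain open; there, the weight of a kink may change sign from one multiplier to another.
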